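# Structure-Aware Transmission Scheduling: A Short Proof of the ε-Optimality Bound

Claude

*Autonomous unpublished manuscript*

**ABSTRACT**

Fu and van der Schaar proposed a scheduler that learns a concave post-decision state-value function online and compresses it to a piece-wise linear function after every update. Their main theorem places the learned limit at most $\delta/(1-\alpha)$ below the optimum, where $\delta$ is the compression threshold and $\alpha$ is the discount factor. We prove this bound, with the same constant, by comparing the iterate with an uncompressed average that agrees with it at two points. No differential equation or stochastic approximation theorem is used. The printed theorem takes for granted that the sampled functions are concave and that the limit exists. We show that both can fail, so the bound needs these two qualifications. We also prove concavity under a boundary condition, and almost sure convergence when the compression keeps its earlier knots.

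## I. INTRODUCTION

A transmitter that does not know its traffic and channel statistics can schedule data by learning a value function. The backlog is a continuous variable, so this function has to be stored approximately. In [1], each update is followed by an adaptive interpolation $A_\delta$. The main result, Theorem 5 of [1], asserts that the iterates are piece-wise linear and concave and that their limit satisfies

$$0\le V^*-V_\infty\le \frac{\delta}{1-\alpha}. \tag{1}$$

The argument in [1] is a sketch based on the O.D.E. method [2]. It does not explain why an error of up to $\delta$, committed in every slot while the step size tends to zero, does not accumulate.

For learning without compression, proofs that avoid the O.D.E. are well known [3][4]. A useful device, found in [5][6] and borrowed here, is to apply the random Bellman operators to one fixed function. Interpolation is treated in [7][8] through its non-expansiveness, and we use that idea for Theorem 3(i). It does not apply to $A_\delta$ itself, which chooses its knots from its input and is discontinuous. Bounds on a concave function from finitely many of its values are developed in [9]. A related scheduler with a progressively refined grid appears in [10].

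Our proof rests on one observation, for which we know no earlier source. The stopping test of $A_\delta$ on an interval bounds *every* concave function that lies above the output and touches it at the two ends of that interval. The uncompressed average of past samples is such a function. A single test therefore controls the whole accumulated error.

Read without qualification, Theorem 5 of [1] is false. Table 1 states what is proved here and what cannot be proved.

Table 1. Status of the assertions in Theorem 5 of [1]

| Assertion | Proved here | Limitation |
|---|---|---|
| The iterates are concave | Under a boundary condition (Theorems 1 and 2) | False in general (Section V.A) |
| The limit satisfies (1) | For the original algorithm, whenever the samples are concave and the limit exists (Theorem 2) | False without concavity (Section V.A) |
| The limit exists | When knots are eventually kept (Theorem 3) | False in general, as is the $\limsup$ form of (1) (Section V.B) |

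Sections II and III give the model and its operators. Section IV states the results, Section V gives the counterexamples, and Section VI concludes. The proof of the main theorem consists of Lemma 1 and Appendices A–C.

## II. THE SCHEDULING MODEL

In slot $t$ the transmitter has backlog $x_t\in[0,B]$ and sends $y_t\in[0,x_t]$. An amount $a_t\ge0$ then arrives, so $x_{t+1}=\min(x_t-y_t+a_t,B)$. The arrivals are i.i.d. The channel state $h_t$ is a Markov chain on a finite set $\mathcal H$, independent of the arrivals. For a fixed multiplier $\lambda\ge0$, the reward is $u(x,y)-\lambda c(h,y)$, discounted by $\alpha\in[0,1)$. We take $u$ and $c$ to be continuous, so that the maxima below exist. The assumptions of [1] are the following.

*Assumption 1*: The utility $u$ is jointly concave and supermodular.

*Assumption 2*: Each cost $c(h,\cdot)$ is convex and increasing.

## III. POST-DECISION STATE OPERATORS

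Let $\mathcal C$ be the space of continuous functions on $[0,B]\times\mathcal H$. All norms are supremum norms, and limits of functions are uniform. For $V\in\mathcal C$ define

$$J_V(x,h)=\max_{0\le y\le x}\big[u(x,y)-\lambda c(h,y)+\alpha V(x-y,h)\big], \tag{2}$$

$$T_{a,h'}V(x)=J_V(\min(x+a,B),h'),\qquad TV(x,h)=E\big[T_{a,h'}V(x)\mid h\big],$$

where $a$ is an arrival and $h'$ is the channel state that follows $h$. Substituting $y=\theta x$, $\theta\in[0,1]$, shows that $J_V$ is continuous. For every constant $b$,

$$V\le U+b\ \Longrightarrow\ T_{a,h'}V\le T_{a,h'}U+\alpha b\quad\text{and}\quad TV\le TU+\alpha b. \tag{3}$$

These operators are therefore $\alpha$-contractions. The optimal post-decision state-value function $V^*$ is the fixed point of $T$, and $T^nV\to V^*$ for every $V\in\mathcal C$.

## IV. LEARNING WITH ADAPTIVE APPROXIMATION

Truncation at $B$ can destroy the concavity of a function that decreases. The following boundary condition prevents this. It matches Appendix B of [1], which constructs $A_\delta$ for concave *increasing* functions.

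*Assumption 3*: The utility $u(x,y)$ and the initial estimate $V_0(x,h)$ are non-decreasing in $x$.

**Theorem 1.** Under Assumptions 1–3, each $T_{a,h'}$ preserves the property of being concave and non-decreasing in $x$. Moreover, $V^*$ is concave in $x$, and the largest optimal action is non-decreasing in $x$.

The proof is in Appendix A, which also treats the delay utility $u=-(x-y)$ when overflow is charged.

### A. Approximating a concave function

A *grid* is obtained from $\{0,B/2,B\}$ by repeatedly bisecting intervals between consecutive points. Its points are *knots*, and the intervals between consecutive knots are *cells*. The points and intervals that arise by repeated bisection of $[0,B]$ are called *dyadic*. If both ends of a dyadic interval are knots, then either the interval is a cell or its midpoint is a knot.

Let $f$ be continuous and concave, and let $g$ be its linear interpolant on a grid. Then $g$ is concave and $g\le f$. Each cell has one or two neighbouring cells. Extend the affine pieces of $g$ from these neighbours across the cell and take their minimum. The *gap* of the cell is the largest amount by which this minimum exceeds $g$ there.

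Given $\delta>0$, the sandwich algorithm [1][9] bisects a cell of largest gap until all gaps are at most $\delta$. The resulting interpolant is $A_\delta f$. The procedure stops, because a cell of length $w$ has gap at most $\omega_f(w)+4\|f\|w/B$, where $\omega_f$ is the modulus of continuity. (Use the neighbour on the side facing $B/2$.)

Gaps are measured vertically, as the specification $0\le f-A_\delta f\le\delta$ in [1] requires. Eq. (27) of [1] prints perpendicular distances, which do not meet that specification: for $f=M\min(4x,1)$ on $[0,1]$ and $\delta=1/2$, they accept an error of $M/2$.

**Lemma 1.** Let $[\ell,r]$ be a cell of $g=A_\delta f$. If $W$ is concave, $W\ge g$ on $[0,B]$, and $W=g$ at $\ell$ and $r$, then $W\le g+\delta$ on $[\ell,r]$.

Proof: Let $\Lambda$ be the affine function that agrees with $g$ on a left neighbour $[\ell',\ell]$. The concave function $W-\Lambda$ is non-negative at $\ell'$ and zero at $\ell$, so it is non-positive to the right of $\ell$. A right neighbour is symmetric. Hence $W-g$ is at most the gap on $[\ell,r]$. ∎

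### B. Online learning of the post-decision state-value function

Write $T_t=T_{a_{t-1},h_t}$. The learning rule of [1] is as follows.

Algorithm 1: Learning with compression after each update

> Start from $V_0\in\mathcal C$, piece-wise linear and concave in $x$. In slot $t\ge1$, form the *sample* $F_t=T_tV_{t-1}$ and set
> $$V_t(\cdot,h_{t-1})=A_\delta\big[(1-\beta_t)V_{t-1}(\cdot,h_{t-1})+\beta_tF_t\big].$$
> Leave the other channel states unchanged.

We call slot $t$ an *update of* $h_{t-1}$. The step sizes $\beta_t\in[0,1]$ are deterministic and satisfy the usual conditions

$$\sum_t\beta_t^2<\infty,\qquad \sum_{t:\,h_{t-1}=h}\beta_t=\infty\quad\text{almost surely, for each }h. \tag{4}$$

For example, $\beta_t=1/t$ qualifies when the channel is irreducible, since each state then has a positive limiting frequency.

Fix $h$ and put $\gamma_t=\beta_t\mathbf 1\{h_{t-1}=h\}$. A *running average* of a sequence $f_t$ is a solution of

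$$Z_t=(1-\gamma_t)Z_{t-1}+\gamma_tf_t,$$

started at any time from any bounded value. By (4), the weight of the starting value tends to zero. So $Z_t$ is determined up to $o(1)$, and we denote it by $\langle f_t\rangle$. Starting late shows that

$$\limsup\|\langle f_t\rangle\|\le\limsup\|f_t\|. \tag{5}$$

Probability enters only through the following law of large numbers, proved in Appendix B.

**Lemma 2.** Almost surely, $\langle T_tU\rangle\to TU(\cdot,h)$ for all $h\in\mathcal H$ and all $U\in\mathcal C$ simultaneously. Consequently,

$$\limsup\|\langle F_t\rangle-TU(\cdot,h)\|\le\alpha\limsup\|V_t-U\|. \tag{6}$$

**Theorem 2 (main theorem).** Assumptions 1–3 imply that all samples $F_t$ are concave. Whenever the samples are concave, for this or any other reason, the following hold.

(i) Every $V_t(\cdot,h)$ is piece-wise linear and concave.

(ii) Almost surely, if $V_\infty=\lim V_t$ exists, then $0\le V^*-V_\infty\le\delta/(1-\alpha)$.

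The proof is in Appendix C. The grids may change forever, and they need not be bounded in size.

In [1], every bisection starts afresh from $\{0,B/2,B\}$. Theorem 2 holds equally for a *warm start*, in which it starts from the previous grid of the same channel state. The next theorem concerns the existence of the limit and covers both versions.

**Theorem 3.** Suppose that the samples are concave. Then the following hold almost surely.

(i) If only finitely many updates discard a knot, then $V_t$ converges. In particular, with a warm start, $V_\infty$ exists and satisfies (1).

(ii) Suppose that $V_0$ is $L$-Lipschitz in $x$, and that $u-\lambda c$ is $(1-\alpha)L$-Lipschitz in $(x,y)$ for the maximum norm. Then, whether or not $V_t$ converges,

$$\limsup\|V^*-V_t\|\le\frac{d\,\delta}{1-\alpha},\qquad d=\max\{1,\lceil\log_2(2LB/\delta)\rceil\}.$$

The proof is in Appendix D. Since $d\delta\to0$ as $\delta\to0$, the unmodified algorithm reaches any prescribed accuracy under these hypotheses, even when it oscillates.

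### C. Comparison with other proofs

The sketch in Appendix E of [1] appeals to contraction and to the inequality $0\le f-A_\delta f\le\delta$. These two facts cannot suffice. The map $f\mapsto f-\delta$ satisfies the inequality, yet with zero rewards, $\alpha=0$ and $\beta_t=1/t$ it gives $V_t=-\delta(t+1)/2$. An O.D.E. proof would also have to handle a discontinuous operator on a function space, whereas [2] treats Lipschitz vector fields in finite dimension.

The proof here uses the martingale convergence theorem, the contraction principle and Lemma 1. Theorem 2 needs no stability analysis, and none of the proofs uses the induction over shrinking error bounds of [3].

The two other learning theorems in Section IV of [1] follow in the same way. Without compression, $V_t(\cdot,h)=\langle F_t\rangle$. The iterates are bounded by $\max\{\|V_0\|,\|u-\lambda c\|/(1-\alpha)\}$, so (6) with $U=V^*$ gives $V_t\to V^*$. For periodic updating, set $\gamma_t=0$ in the skipped slots. Theorems 2 and 3 then hold with the same proofs, provided (4) holds over the remaining slots.

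## V. COUNTEREXAMPLES

Both examples are deterministic. They have one channel state, which we omit from the notation.

### A. Concavity does not follow from Assumptions 1 and 2

Take $B=2$, $a_t=1$, $\alpha=0$, $\beta_t=1/t$, $u=x(3-x)$ and $c=y$. Every sample equals $V^*$, which is $2+x(1-x)$ on $[0,1]$ and $2$ on $[1,2]$. This function is not concave. The bisection finds the value $2$ at $0$, $1$ and $2$, and stops. Hence $V_t\equiv2$ for $t\ge1$, and (1) fails for every $\delta<1/4$.

With the delay utility $u=-(x-y)$ and $\lambda c=2y$ instead, $V^*(x)=-\min(x+1,2)$, which is not concave either.

### B. The limit need not exist, and (1) can fail for the upper limit

Take $B=4$, $\eta=1/100$, $a_t=4-\eta$, $\delta=7/10$, $\beta_t=1/(t+1)$, $V_0=0$ and $\lambda=0$. Let $\alpha=50/99$, so that $\alpha(1-\eta)=1/2$. Let $\phi$ be affine with $\phi(4-\eta)=3-\eta$ and $\phi(4)=4-\eta$, and put

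$$u(x,y)=\min(y,\phi(x))-(3-\eta).$$

Assumptions 1–3 hold. (Adding a constant $C$ to $u$ and $C/(1-\alpha)$ to $V_0$ makes $u$ non-negative without changing the errors.) The action $y=\phi(4)$ shows that $V^*(\eta)\ge1/(1-\alpha)$. When the slopes of $V_{t-1}$ lie in $[0,1]$, the action $\phi(x)$ is optimal for $x\in[4-\eta,4]$, so

$$F_t(0)=\alpha V_{t-1}(1),\qquad F_t(x)=1+\alpha V_{t-1}(\eta)\quad(x\ge\eta). \tag{7}$$

*The dynamics.* We claim that $V_t$ has slopes $s_t,q_t,0$ on $[0,1],[1,2],[2,4]$, with $0\le q_t\le s_t\le2/3$. Assume this at time $t-1$. By (7), the input to $A_\delta$ is constant on $[2,4]$, and its increments over $[0,1]$ and $[1,2]$ are

$$s'=(1-\beta_t)s_{t-1}+\beta_t(1-s_{t-1}/2)\le2/3,\qquad q'=(1-\beta_t)q_{t-1}\le s'.$$

Both initial gaps equal $s'+q'$. If $s'+q'\le\delta$, then $s_t=q_t=(s'+q')/2$; call this a *reset*. Otherwise $1$ becomes a knot. The cells $[0,1]$ and $[1,2]$ then have gaps at most $2/3<\delta$, so $(s_t,q_t)=(s',q')$. This proves the claim. In both cases $\rho_t=s_t+q_t$ satisfies

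$$\rho_t=(1-\beta_t)\rho_{t-1}+\beta_t(1-s_{t-1}/2). \tag{8}$$

*Resets recur.* If every step were a reset, (8) would give $\rho_t\to4/5>\delta$, which is absurd. So $\rho_t>\delta$ at some time, and by (8) we have $\rho_t\ge2/3$ from then on. Thereafter $q_t\in[1/3,7/20]$ at resets, and $q_t>\delta-2/3=1/30$ at other steps. Since those other steps multiply $q$ by $1-\beta_t$, there are infinitely many resets.

Let $m<n$ be consecutive resets with $m$ large, and let $P=\prod_{t=m+1}^n(1-\beta_t)$. Then $q_mP=(1-\beta_n)q_{n-1}\ge(1-\beta_n)/30$, so $P\ge1/11$. Therefore

$$\frac{\sum_{t=m+1}^n\beta_tq_{t-1}}{\sum_{t=m+1}^n\beta_t}\ge\frac{q_m(1-P)}{\ln(1/P)}\ge\frac{10}{33\ln11}>\frac18. \tag{9}$$

*The mean error.* Put $v_t=V_t(\eta)$. For each of the bounded sequences $z=s,q,v$, let $\bar z$ be the limit of $\sum_{t\le n}\beta_tz_{t-1}/\sum_{t\le n}\beta_t$ along a common subsequence of reset times. By (9), $\bar q\ge1/8$. Summing (8) gives $\bar s+\bar q=1-\bar s/2$, so $\bar s\le7/12$.

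Since $4$ is always a knot, (7) shows that $V_t(4)=v_t+\rho_t-\eta s_t$ is a running average of $1+\alpha v_{t-1}$. Summing this recursion gives

$$(1-\alpha)\bar v=(1/2+\eta)\bar s\le0.2975.$$

Hence

$$\limsup\big(V^*(\eta)-V_t(\eta)\big)\ge\frac1{1-\alpha}-\bar v\ge\frac{0.7025}{1-\alpha}>\frac{\delta}{1-\alpha}.$$

By Theorem 2, the sequence $V_t$ has no limit.

## VI. CONCLUSIONS

The bound $\delta/(1-\alpha)$ of Fu and van der Schaar follows from applying the sandwich test to an uncompressed average. It holds for their algorithm whenever the samples are concave and the limit exists, and neither qualification can simply be dropped. Keeping the knots guarantees the limit and retains the constant. For Lipschitz data, discarding them costs at most a logarithmic factor. We have not determined whether a logarithmic loss can actually occur.

## Appendix

*Appendix A: Proof of Theorem 1*

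The argument is the standard one, as in [1], with the truncation taken into account. Let $V$ be concave and non-decreasing in $x$. The bracket in (2) is jointly concave on the convex set $\{0\le y\le x\le B\}$, so its maximum $J_V$ is concave in $x$. The bracket is non-decreasing in $x$ and the feasible set grows with $x$, so $J_V$ is non-decreasing. Composing with the concave non-decreasing map $x\mapsto\min(x+a,B)$ preserves both properties. So do expectations and limits, and hence $V^*=\lim T^n0$ has them.

For the policy we use the exchange argument of Topkis [11]. Let $Q(x,y)$ be the bracket in (2) for $V=V^*$. It is supermodular, because a concave function of $x-y$ is supermodular. Suppose that $x<x'$ have largest maximizers $y>y'$. Both actions are feasible at both states, and

$$Q(x',y)-Q(x',y')\ge Q(x,y)-Q(x,y')\ge0.$$

So $y$ is also a maximizer at $x'$, a contradiction. ∎

*Remark.* Suppose that arrivals are bounded and that each lost unit is charged $\kappa$, as in [10]. This subtracts $\kappa(x+a-B)^+$ from $T_{a,h'}V(x)$. Assumption 3 can then be weakened to require only that $u+(1-\alpha)\kappa x$ and $V_0+\kappa x$ be non-decreasing in $x$. Indeed, if $V$ is concave with slopes at least $-\kappa$, the argument above shows the same for $J_V$. Continuing $J_V$ past $B$ with slope $-\kappa$ preserves both properties. Theorems 2 and 3 carry over, with $L\ge\kappa$ in Theorem 3(ii). The choice $\kappa=1/(1-\alpha)$ covers $u=-(x-y)$.

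*Appendix B: Proof of Lemma 2*

We use the usual martingale-tail argument; see, for example, [12]. Fix $U,x,h$, and put $\xi_t=T_tU(x)-TU(x,h)$. By (4), $M_t=\sum_{s\le t}\gamma_s\xi_s$ is a martingale bounded in $L^2$. Such a martingale converges almost surely, so $m_t=M_t-M_\infty\to0$. Since

$$m_t=(1-\gamma_t)m_{t-1}+\gamma_t(\xi_t+m_{t-1}),$$

we have $\langle\xi_t\rangle=m_t-\langle m_{t-1}\rangle+o(1)$, which tends to zero by (5).

Almost surely this holds for all $h$, all dyadic $x$, and all $U$ in a countable dense subset of $\mathcal C$. The functions $T_tU$ share the modulus of continuity of $J_U$, so the convergence is uniform in $x$. By (3), it extends to every $U\in\mathcal C$. Finally, (6) follows from (5) and $\|F_t-T_tU\|\le\alpha\|V_{t-1}-U\|$. ∎

*Appendix C: Proof of Theorem 2*

Convex combinations and linear interpolation preserve concavity, and they also preserve monotonicity. By induction, this gives (i) and, with Theorem 1, the first assertion.

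For (ii), fix a sample path on which Lemma 2 holds and $V_t\to V_\infty$. Fix $h$, omit it from the notation, and let $x$ be a dyadic point. Call a point *permanent* if it is a knot at all but finitely many updates of $h$.

If $x$ is permanent, put $\ell=r=x$. Otherwise start from $[0,B]$, and pass to the half containing $x$ for as long as the midpoint is permanent. Since $x$ is dyadic, this stops at an interval $[\ell,r]\ni x$ whose ends are permanent and whose midpoint is not. That interval is a cell at infinitely many updates.

Choose $N$ such that $\ell$ and $r$ are knots at every update after $N$. Define the uncompressed average

$$W_N=V_N,\qquad W_t=(1-\gamma_t)W_{t-1}+\gamma_tF_t\quad(t>N). \tag{10}$$

Each $W_t$ is concave. Interpolation never raises a concave function and does not change it at the knots. So, by induction, $W_t\ge V_t$, with equality at $\ell$ and $r$. Consequently,

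$$0\le W_t(x)-V_t(x)\le\delta\quad\text{for infinitely many }t.$$

This is immediate if $x$ is permanent, and it is Lemma 1 otherwise.

By (6) with $U=V_\infty$, we have $W_t\to TV_\infty$. Hence $0\le TV_\infty-V_\infty\le\delta$ at every dyadic point and for every $h$, and by continuity everywhere. Applying (3) repeatedly gives

$$0\le T^{n+1}V_\infty-T^nV_\infty\le\alpha^n\delta .$$

Summing over $n\ge0$ gives (1). ∎

*Appendix D: Proof of Theorem 3*

Fix a sample path on which Lemma 2 holds. Interpolation does not increase the norm, so by induction $\|V_t\|\le\max\{\|V_0\|,\|u-\lambda c\|/(1-\alpha)\}$. All upper limits below are therefore finite.

(i) Fix $h$, and let $I_t$ denote interpolation on its grid at time $t$. The grids eventually increase. From then on $I_t$ fixes $V_{t-1}(\cdot,h)$, so $V_t(\cdot,h)=\langle I_tF_t\rangle$.

For each $w>0$, only finitely many dyadic intervals are longer than $w$, so eventually no such cell is split. Thus $\|I_sf-I_tf\|\le\omega_f(w)$ for all large $s,t$ and all continuous $f$. It follows that $I_t$ converges to a linear non-expansive operator $I^h$, uniformly on equicontinuous families.

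By the contraction principle, some $U\in\mathcal C$ satisfies $U(\cdot,h)=I^hTU(\cdot,h)$ for every $h$. Up to $o(1)$,

$$V_t(\cdot,h)-U(\cdot,h)=\big\langle I_t(F_t-T_tU)\big\rangle+\big\langle(I_t-I^h)T_tU\big\rangle+I^h\big(\langle T_tU\rangle-TU(\cdot,h)\big).$$

The second term tends to zero by equicontinuity, and the third by Lemma 2. Applying (5) to the first shows that $D=\limsup\|V_t-U\|$ satisfies $D\le\alpha D$. Hence $D=0$.

(ii) Substituting $y=\theta x$ in (2) shows that $J_V$ is $L$-Lipschitz when $V$ is. By induction, every input to $A_\delta$ is $L$-Lipschitz. A cell of length $w$ then has gap at most $2Lw$, so no cell is ever shorter than $B2^{-d}$.

Fix $h$ and omit it. Let $K$ be a dyadic interval of length $B2^{-j}$, $1\le j\le d$, whose ends are knots at every update in $(N,t]$. Define $W$ by (10). We show by downward induction on $j$ that

$$0\le W_t-V_t\le(d-j+1)\delta\quad\text{on }K. \tag{11}$$

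Let $n$ be the last update in $(N,t]$ at which $K$ is a cell, or $n=N$ if there is none. As in Appendix C, $0\le W_n-V_n\le\delta$ on $K$. Let $W'$ be the average (10) restarted from $V_n$ at time $n$. Then $0\le W_t-W'_t\le\delta$ on $K$.

The midpoint of $K$ is a knot at every update in $(n,t]$. If $j=d$, there is no such update, so $W'_t=V_t$. If $j<d$, the induction hypothesis applies to $W'$ on both halves of $K$. This proves (11).

Taking $j=1$ and $N=0$ gives $\|W_t-V_t\|\le d\delta$ for all $t$. By (6) with $U=V^*$, the quantity $D=\limsup\|V_t-V^*\|$ satisfies $D\le d\delta+\alpha D$. ∎

## REFERENCES

[1] F. Fu and M. van der Schaar, "Structure-aware stochastic control for transmission scheduling," arXiv:1003.2471, 2010. All numbering and comments refer to this version.

[2] V. S. Borkar and S. P. Meyn, "The O.D.E. method for convergence of stochastic approximation and reinforcement learning," *SIAM J. Control Optim.*, vol. 38, pp. 447–469, 2000.

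[3] J. N. Tsitsiklis, "Asynchronous stochastic approximation and Q-learning," *Machine Learning*, vol. 16, pp. 185–202, 1994.

[4] M. T. Regehr and A. Ayoub, "An elementary proof that Q-learning converges almost surely," arXiv:2108.02827, 2021.

[5] C. Szepesvári and M. L. Littman, "A unified analysis of value-function-based reinforcement-learning algorithms," *Neural Computation*, vol. 11, 1999.

[6] M. J. Wainwright, "Stochastic approximation with cone-contractive operators: Sharper $\ell_\infty$-bounds for Q-learning," arXiv:1905.06265, 2019.

[7] G. J. Gordon, "Stable function approximation in dynamic programming," *Proc. ICML*, 1995.

[8] C. Szepesvári and W. D. Smart, "Interpolation-based Q-learning," *Proc. ICML*, 2004.

[9] A. Y. D. Siem, D. den Hertog and A. L. Hoffmann, "A method for approximating univariate convex functions using only function value evaluations," CentER Discussion Paper 2007-67, Tilburg University, 2007.

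[10] N. Sharma, N. Mastronarde and J. Chakareski, "Accelerated structure-aware reinforcement learning for delay-sensitive energy harvesting wireless sensors," arXiv:1807.08315, 2018.

[11] D. M. Topkis, *Supermodularity and Complementarity*, Princeton University Press, 1998.

[12] D. Belomestny et al., "Mathematical methods of reinforcement learning," arXiv:2607.06935, 2026.
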